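# A SHORT FINITENESS PROOF FOR MODIFIED DANTZIG CUTS, WITH A CORRECTED BRANCHING RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that

$$x_u=y_{u0}-\sum_{j\in R}y_{uj}x_j$$

is a tableau row of a pure integer program with integer data, and that $y_{u0}$ is fractional. Every integer solution then satisfies

$$\sum_{j\in R_u^*}x_j\ge 1,\qquad R_u^*=\{j\in R\mid y_{uj}\notin\mathbb Z\}.$$

Bowman and Nemhauser gave a lexicographic dual simplex algorithm based on these cuts and stated that it is finite. We prove this by one counting argument, for any problem whose linear relaxation has an optimum. The proof uses no determinants, no limiting values and no induction on the rows. One word of their branching rule has to be corrected, because the rule as printed can run forever when read literally. We also show that the rule cannot be dropped, which settles a point they left open.

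---

The problem to be solved is

$$\max\ x_0=\sum_j c_jx_j\quad\text{subject to}\quad \sum_j a_{ij}x_j=b_i\ \ (i=1,\dots,m),\quad x_j\ge0\text{ and integer}\ \ (j=1,\dots,n).\tag{1}$$

All data are integers, and the linear relaxation is assumed to have an optimal solution. With $R$ indexing the nonbasic variables, a tableau reads

$$x_i=y_{i0}-\sum_{j\in R}y_{ij}x_j .\tag{2}$$

Let $y_{u0}$ be fractional. If an integer solution had $x_j=0$ for all $j\in R_u^*$, then (2) would make $x_u$ fractional. Hence the cut

$$\sum_{j\in S}x_j\ge1\tag{3}$$

is valid whenever $R_u^*\subseteq S\subseteq R$.

Dantzig [4] proposed $S=R$, and Gomory and Hoffman [6] showed that this choice need not converge. Charnes and Cooper [2] proposed $S=R_u'=\{j\in R\mid y_{uj}\ne0\}$. The theorem of Bowman and Nemhauser [1] is that both $R_u^*$ and $R_u'$ lead to a finite algorithm.\* They show that the objective value becomes a constant integer, using the product of all earlier pivots as a denominator, and they leave the other rows to a similar argument. The proof below treats all rows at once.

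\*The September 1970 issue of the *Naval Research Logistics Quarterly* contains many unrelated articles. I take its main theorem to be that of [1], an article devoted to a single theorem and its proof.

## THE ALGORITHM

As usual in the lexicographic method, every variable keeps a fixed row of (2), even while it is nonbasic. Write $y_0$ for the column of constants and $y_j$, $j\in R$, for the other columns. A tableau is *feasible* if $y_{i0}\ge0$ for all $i\ge1$.

Suppose the $y_j$ are lexicographically positive. A dual simplex pivot takes a row $i\ge1$ with $y_{i0}<0$ and chooses the column $k$ that lexicographically minimizes $y_j/|y_{ij}|$ subject to $y_{ij}<0$. If there is no such column, the constraints are inconsistent. Otherwise the pivot keeps the columns lexicographically positive and subtracts a positive multiple of $y_k$ from $y_0$. Thus **$y_0$ decreases lexicographically at every pivot**. In particular, no basis repeats while the constraints are fixed.

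The algorithm stops as soon as a tableau is feasible with $y_0$ integer, or a pivot row shows inconsistency.

1. Find an optimal tableau of the relaxation, with $x_0$ in the top row. Directly below that row insert the slack of $\sum_{j\in R}x_j\le M$, which makes the columns lexicographically positive. Here $M$ is a positive integer, large enough to retain an optimal solution of (1) if one exists. Number the variables $0,\dots,n+1$ in row order.

2. Let $u$ be the first row with $y_{u0}$ fractional. Append the slack $s=-1+\sum_{j\in S}x_j$ as the last row, where $S$ is $R_u^*$ or $R_u'$, and pivot once on this row.

3. Return to step 2 if the tableau is feasible. Also return to step 2 if $y_{00},\dots,y_{u-1,0}$ are **unchanged** and $y_{u0}$ still exceeds the integer part of its previous value. In all other cases go to step 4.

4. Pivot until the tableau is feasible, and return to step 2.

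This is the algorithm of [1], except that step 3 there has "integers" in place of "unchanged." Example 1 below shows that a correction is needed.

The nonzero coefficients of the new row are all $-1$. The pivot of step 2 is therefore just

$$y_0\leftarrow y_0-y_k,\qquad y_j\leftarrow y_j-y_k\quad(j\in S,\ j\ne k),\tag{4}$$

with $s$ taking over the column $y_k$. Since $k\in S$, we have $y_{uk}\neq0$.

## FINITENESS PROOF

**THEOREM:** Let (1) have integer data and a relaxation with an optimal solution. Then the algorithm above stops after finitely many pivots. It either gives an optimal solution of (1) or shows that (1) is infeasible.

**PROOF:** Give a tableau whose first fractional row is $u$ the *label*

$$\ell=(y_{00},\dots,y_{u-1,0},\lfloor y_{u0}\rfloor).$$

Here $u\le n+1$, because each cut slack is an integer when the variables above it are. Since $y_0$ decreases, step 3 returns to step 2 exactly when the tableau is feasible or the label is unchanged.

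*Cuts are made at only finitely many labels.* By this description of step 3, every cut is made at the label of some feasible tableau. The $M$-constraint bounds $x_0,\dots,x_{n+1}$ on the feasible region, so there are finitely many such labels.

*A label that has been left never returns.* The label is $\ell$ exactly when $(y_{00},\dots,y_{u0})$ lies lexicographically strictly between $\ell$ and $\ell+(0,\dots,0,1)$. A nonincreasing sequence cannot re-enter an interval.

*No label lasts forever.* At the first cut with label $\ell$, let $q$ be a common denominator of the entries of row $u$. While the label lasts, only the subtractions (4) are performed, so $q$ remains a common denominator. If a cut preserves the label, then $y_k$ vanishes above row $u$. Its nonzero entry $y_{uk}$ is then positive, so $y_{u0}$ falls by at least $1/q$. Hence the label lasts for fewer than $q$ cuts.

So there are finitely many cuts. Step 1 and each execution of step 4 are finite, and therefore the algorithm stops. The added constraints retain an optimal solution of (1) if there is one. Thus inconsistency proves (1) infeasible, and a feasible integer tableau, which has all $y_{0j}\ge0$, is optimal. Q.E.D.

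## Discussion and Comparison with the Original Proof

The idea that a pivot of $-1$ preserves a denominator, and so forces a minimum decrease, is due to Bowman and Nemhauser [1]. Equation (4) shows that any common denominator will do, so the product of the earlier pivots and its integrality properties are not needed. Their assumptions that $x_0$ is bounded below and that an integer solution exists are not needed either.

The labels index the fractional $L$-classes of Kolokolov [8], who used them to bound the number of iterations for stronger cuts. Conforti, De Santis, Di Summa and Rinaldi [3] make a similar count. Here the count replaces the row-by-row stabilization argument of Gomory [5], which [1] follows and which He and Lee [7] give in a compact form for Gomory cuts. The simplification comes from recognizing step 3 as a test of whether the label has changed.

### The rule as printed

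The second and third claims of the proof require only that step 3 return to step 2 whenever the label is unchanged. The printed rule does this. Consequently, *under the printed rule, every run in which $y_{00},\dots,y_{n+1,0}$ stay bounded is finite*. Moreover, every run makes only finitely many cuts at feasible tableaux.

One might instead keep the word "integers" and read the printed condition on $y_{u0}$ as requiring an actual decrease, smaller than its fractional part. The theorem holds under that reading too. An infinite run would end in an unbroken sequence of cuts at infeasible tableaux. All of them would come from one row $u$, and by (4) each would lower $y_{u0}$ by at least a fixed $1/q$ within one unit interval. This is impossible.

Read literally, however, the printed rule also returns to step 2 when $y_{u0}$ increases, and then it can fail.

**EXAMPLE 1:** Maximize $x_0=p$ in nonnegative integers subject to

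$$3p+v+2w=5,\qquad 4r-v=1 .$$

The point $(p,r,v,w)=(0,1,3,1)$ is feasible. The relaxation is bounded and has the unique optimum $v=w=0$. The table shows the rows of $x_0$, the $M$-slack and $r$. The row of $p$ repeats that of $x_0$.

| Cuts made | $y_0$ | First column | Second column |
|---|---|---|---|
| $0$ | $(\frac53,\ M,\ \frac14)$ | $(\frac13,\ 1,\ -\frac14)$ | $(\frac23,\ 1,\ 0)$ |
| $1$ | $(\frac43,\ M-1,\ \frac12)$ | $(\frac13,\ 1,\ -\frac14)$ | $(\frac13,\ 0,\ \frac14)$ |
| $2+t$ | $(1,\ M-1-t,\ \frac14+\frac t2)$ | $(0,\ 1,\ -\frac12)$ | $(\frac13,\ -t,\ \frac14+\frac t2)$ |

The first two cuts come from row 0 and give feasible tableaux. For every integer $t\ge0$, the next cut comes from the row of $r$ and involves both columns. The pivot is on the first column, and (4) replaces $t$ by $t+1$. The values above row $r$ remain integers while $r$ increases, so the literal rule returns to step 2 forever.

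### The branching rule cannot be dropped

Bowman and Nemhauser left open whether one may go to step 4 after every cut that produces an infeasible tableau. The next example shows that this variant need not terminate. I have not seen either example in the literature.

**EXAMPLE 2:** Maximize $x_0=p$ in nonnegative integers subject to

$$8p+4v+3w=7 .$$

The point $(p,v,w)=(0,1,1)$ is feasible. Take $M\ge3$. For a nonzero pair $a=(\alpha,\beta)$ of nonnegative integers, put

$$s_a=1+\alpha(v-1)+\beta(w-1),\qquad g(a)=4\beta-3\alpha .$$

With $e=(1,0)$ and $f=(0,1)$, we have $v=s_e$, $w=s_f$ and $s_{a+b}=s_a+s_b-1$.

Write $\{a,b\}$ for the tableau in which $s_a$ and $s_b$ are nonbasic. If $g(a)$ and $g(b)$ have opposite signs, then $(4,3)=\lambda a+\mu b$ with $\lambda,\mu>0$ and $\lambda+\mu\le7$, and

$$8x_0=\lambda+\mu-\lambda s_a-\mu s_b .\tag{5}$$

All three entries of row 0 then lie strictly between 0 and 1, so the next cut is $s_{a+b}\ge0$. Since $\lambda|g(a)|=\mu|g(b)|$, the pivot replaces the member with the larger $|g|$ by $a+b$. The first cut thus leads from $\{e,f\}$ to $\{e,e+f\}$.

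Say that $s_a$ *dominates* if every cut slack introduced so far is a positive multiple of $s_a$ plus a nonnegative combination of $1,v,w$. Suppose the tableau is $\{e,a\}$, where $a=(\alpha,\beta)$, $g(a)=1$ and $s_a$ dominates. This holds after the first cut. Put

$$b=2a+e=(\gamma,\delta),\qquad a'=3b+f,$$

so that $g(b)=-1$ and $g(a')=1$. From $4\beta=3\alpha+1$ we get $1\le\beta\le\alpha$ and $\delta<\gamma\le2\delta$. We claim that the run continues

$$\{e,a\}\to\{a+e,a\}\to\{b,a\}\Rightarrow\{b,f\}\to\{b,b+f\}\to\{b,2b+f\}\to\{b,a'\}\Rightarrow\{e,a'\},$$

where $\to$ denotes step 2 and $\Rightarrow$ denotes step 4. The single arrows follow from the pivot rule just found. It remains to check feasibility and the two double arrows. By (5), $p>0$ at every listed tableau, so the $M$-slack is also positive whenever $v,w\ge0$.

In the first three tableaux, $s_a=0$ and $v=0,1,2$. Hence $w=1-(1+\alpha(v-1))/\beta$, and only the third is infeasible. The identities

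$$2s_{a+e}=s_b+v,\qquad(2\alpha+1)s_a=\alpha s_b+\beta w+(\alpha+1-\beta)$$

show that $s_b$ now dominates. At the point $s_b=w=0$ we have $v>0$, and the identities make all other cut slacks positive. By (5), this point is the unique optimum of the current relaxation. Only $s_b$ and $w$ vanish there, so step 4 must end at $\{b,f\}$.

In the next four tableaux, $s_b=0$ and $w=0,1,2,3$. Hence $v=1-(1+\delta(w-1))/\gamma$, and only the fourth is infeasible. The identities

$$3s_{b+f}=s_{a'}+2w,\qquad 3s_{2b+f}=2s_{a'}+w,\qquad(3\delta+1)s_b=\delta s_{a'}+\gamma v+(2\delta+1-\gamma)$$

show in the same way that $s_{a'}$ dominates and that step 4 ends at $\{e,a'\}$.

The hypothesis now holds for $a'$. The pattern therefore repeats forever, with $0<x_0<1$ at every cut.
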